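# Stopping Rules for Regression with Adaptively Selected Data: Smooth Models Need Them, Lipschitz Models Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression model is fitted to $n$ i.i.d. observations. The learner then selects further inputs, receives correctly distributed noisy labels, and refits on everything. We ask how long this can continue before the model stops generalizing to the original population. For least squares over Hölder classes, it can continue forever if and only if the smoothness is at most one. In that case, the classical i.i.d. rate holds at all times under every selection rule. For Matérn Gaussian process regression in dimension $d\ge2$ (excluding only $d=2$, $\nu\le 1/2$), one round of selection based on the model's own residuals makes the excess risk grow polynomially in the number of added points. This happens for every target in the kernel's native space. On the line, for $\nu=3/2,5/2,\dots$, the worst-case growth is exactly logarithmic.

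**Keywords:** Reciprocal Learning, Adaptively Selected Data, Stopping Rules, Nonparametric Least Squares, Gaussian Processes

## 1 Introduction

More than forty years ago, Lai and Wei (1982) showed that least squares can misestimate a straight line forever if each input is chosen in light of earlier responses. Such feedback is now routine in active learning, bandits and Bayesian optimization. Rodemann et al. (2024) call it *reciprocal learning*: the sample determines the fit, and the fit determines the next sample.

Rodemann and Bailie (2025) ask whether such a learner still generalizes to the population that produced its initial sample. They bound the damage by the distance the sample can travel in Wasserstein space, and they turn this bound into a stopping rule. They also observe that their bounds are not tight when the new labels are correct. This leaves a basic question open. Does a learner that receives correct labels need to stop at all?

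A simple example shows why it might. Measure a response surface at many sites along a horizontal line in the plane, and fit a model. Where the residual is positive, measure again just below the line. Where it is negative, measure again just above it. The second measurement tends to fall back toward the truth, so in both cases the pair suggests that the surface rises across the line. A flexible model absorbs the level of each pair locally, but the spurious slopes all agree. A smooth model then carries this slope into regions where the initial sample had already given the right answer.

## 2 Outline

We determine when this effect destroys generalization. The table shows how large the total sample may become, in the worst case over selection rules, if the excess risk is to vanish.

| Model | Safe total sample size |
|---|---|
| Hölder, $\alpha\le1$, any $d$ | unlimited |
| Hölder, $\alpha>1$, $d=1$ | at most $e^{Cn}$ |
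| Hölder, $\alpha>1$, $d\ge2$ | at most $Cn^{1+2\alpha/(d-1)}$ |
| Matérn, $d=1$, $\nu=3/2,5/2,\dots$ | exactly $\exp(o(n^{2\nu/(2\nu+1)}))$ |
| Matérn, $d\ge2$, $2\nu+d>3$ | polynomial, with exponent $1+2\nu/d+O(\nu^2/d^3)$ |

The first row cannot come from the usual bound on the total squared error over the sample, because that error grows as points are added. We instead bound the *number* of sample points with error above a given level, and this number does not grow. The lower bounds make the example above rigorous. The upper bound on the line rests on a screening effect, by which nearby observations shield a prediction from distant ones.

Section 3 reviews related work, and Section 4 defines the setting. Section 5 states the results, Section 6 applies them to Bayesian optimization, and Section 7 discusses what remains open. Proofs are in Appendix A.

## 3 Related Work

Rodemann and Bailie (2025) allow arbitrary labels and, for their data-independent bounds, require Lipschitz sample adaptation. We require correct labels and allow arbitrary selection. Neither setting contains the other.

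### 3.1 Connections to Adaptive Linear Regression

Lai and Wei (1982) identified the logarithmic price of adaptivity in linear models. Our one-dimensional lower bounds use a batched version of their example. Khamaru et al. (2021), Lin et al. (2023) and Lattimore (2023) show that the price for a single coordinate can grow with the number of nuisance coordinates. We borrow the idea of accumulating small biases from many nuisance parameters. Those constructions are free to choose feature vectors, whereas ours can only choose points in a fixed cube, for a fixed standard model.

### 3.2 Connections to Gaussian Process Bandits

Standard confidence bands under adaptive sampling are inflated by the square root of the information gain (Srinivas et al., 2010; Abbasi-Yadkori, 2012). Vakili et al. (2021) asked whether this can be avoided. Lattimore (2023) showed, in continuous time, that it cannot for general kernels. Our results show that, for Matérn kernels, the answer depends on the dimension.

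If the target is drawn from the prior, the posterior mean is a martingale and adaptivity does no harm on average (Sternby, 1977; Bect et al., 2019). This is compatible with our lower bounds, since the native space has prior probability zero.

### 3.3 Connections to Empirical Processes and Elliptic Equations

The rates in Theorem 1 are the classical entropy rates for i.i.d. data (Birgé and Massart, 1993). Our proof combines offset chaining (Rakhlin and Sridharan, 2014) with a level-set iteration in the manner of De Giorgi (1957). The screening argument is a Caccioppoli-type cutoff estimate, related to the exponential decay of spline projections (Demko, 1977).

## 4 Reciprocal Regression

**Definition 1 (Reciprocal Regression).** The inputs $x_1,\dots,x_n$ are i.i.d. from $P$, with $n\ge2$. For $t>n$, a *selection rule* chooses $x_t$ as a measurable function of the earlier observations and of independent randomness. The labels are
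$$y_t=f^*(x_t)+\xi_t,$$
where $\xi_t\sim N(0,1)$ is independent of $x_t$ and the past. The fit $\hat f_t$ uses the first $t$ observations. Its excess risk under squared loss is
$$\mathscr E_t=\|\hat f_t-f^*\|_{L_2(P)}^2 .$$

Except in Theorem 1, inputs lie in $[0,1]^d$ and $P$ is uniform. We consider two learners.

*Least squares* over a class $\mathcal F\ni f^*$ returns any minimizer of $\sum_{i\le t}(y_i-f(x_i))^2$ over $\mathcal F$. Our main example is the Hölder ball $\mathcal F_\alpha$. With $k=\lceil\alpha\rceil-1$, its members have all derivatives of orders $0,\dots,k$ bounded by one, and those of order $k$ are $(\alpha-k)$-Hölder with constant one.

*Matérn regression* with smoothness $\nu>0$ uses $s=\nu+d/2$ and $\mathcal H=H^s(\mathbb R^d)$, with norm $\|f\|_{\mathcal H}=\|(1-\nabla^2)^{s/2}f\|_{L_2(\mathbb R^d)}$. We assume $f^*\in\mathcal H$ and set
$$\hat f_t=\operatorname*{arg\,min}_{f\in\mathcal H}\ \sum_{i\le t}(y_i-f(x_i))^2+\lambda\|f\|_{\mathcal H}^2 .$$
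Unless stated otherwise, $\lambda=1$. Then $\hat f_t$ is the posterior mean of a Matérn Gaussian process, whose posterior variance we denote by $\sigma_t^2(x)$. The resolution of the initial fit is $h=(\lambda/n)^{1/(2s)}$.

**Definition 2 (Safe Horizon).** A sequence $T_n\ge n$ is *safe* if $\max_{n\le t\le T_n}\mathscr E_t\to0$ in probability, for every target in the model and every sequence of selection rules.

Positive constants $c,C$ depend only on the model and may change from line to line.

## 5 Must Reciprocal Learning Stop?

### 5.1 Anytime-Valid Bounds for Least Squares

Our positive result needs two conditions on the hypothesis class and none on the selection rule.

**Condition 1 (Stability Under Truncation).** If $f,g\in\mathcal F$ and $\phi:\mathbb R\to\mathbb R$ is nondecreasing and 1-Lipschitz with $\phi(0)=0$, then $f-\phi(f-g)\in\mathcal F$.

**Condition 2 (Entropy).** The members of $\mathcal F$ are measurable with values in $[-1,1]$. For some $p>0$, the covering numbers satisfy $\log\mathcal N(\mathcal F,\|\cdot\|_\infty,\epsilon)\le C_{\mathcal F}\,\epsilon^{-p}$ for $0<\epsilon\le1$.

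For $\alpha\le1$, the class $\mathcal F_\alpha$ satisfies both. The map $(a,b)\mapsto a-\phi(a-b)$ is nondecreasing in each argument and commutes with adding a constant to both. It is therefore 1-Lipschitz in the maximum norm and takes values between $a$ and $b$, which gives Condition 1. Condition 2 holds with $p=d/\alpha$ (Kolmogorov and Tikhomirov, 1959).

Define
$$\big(\Psi(\tau),\ \epsilon_n^2\big)=\begin{cases}\big(\tau^{-p},\ n^{-2/(2+p)}\big)&p<2,\\ \big(\tau^{-2}\log^2(2/\tau),\ n^{-1/2}\log n\big)&p=2,\\ \big(\tau^{2-2p},\ n^{-1/p}\big)&p>2.\end{cases}$$

**Theorem 1 (Excess Risk Bound Without Stopping).** *Assume Conditions 1 and 2. For any $P$ and any selection rule, with probability at least $1-\delta$, simultaneously for all $t\ge n$ and $\tau\in(0,1]$,*
$$\#\{i\le t:|\hat f_t(x_i)-f^*(x_i)|>\tau\}\le C\,\frac{\Psi(\tau)+\log(1/\delta)}{\tau^2},\tag{1}$$
$$\mathscr E_t\le C\Big(\epsilon_n^2+\frac{\log n\,\log(1/\delta)}{n}\Big).\tag{2}$$

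Neither right-hand side depends on $t$, even through an iterated logarithm. For Lipschitz functions on an interval, (2) gives the minimax rate $n^{-2/3}$ at every stopping time.

Any additional smoothness destroys this guarantee.

**Theorem 2 (Smooth Least Squares Must Stop).** *Let $\mathcal F=\mathcal F_\alpha$ with $\alpha>1$, and let $f^*=0$. There are selection rules and deterministic times $t_n$ such that, with probability tending to one, every least squares fit has $\mathscr E_{t_n}\ge c$. Here $t_n\le e^{Cn}$ if $d=1$, and $t_n\le Cn^{1+2\alpha/(d-1)}$ if $d\ge2$.*

Thus a correct smoothness assumption, which helps under i.i.d. sampling, can cause inconsistency under adaptive sampling.

### 5.2 Bounds for Gaussian Process Regression

The rules in Theorem 2 are tailored to one target. The next rule knows nothing about the target. It samples one fixed batch, refits, and shifts each site in proportion to its clipped residual.

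**Theorem 3 (Polynomial Loss of Generalization).** *Let $d\ge2$, $2\nu+d>3$ and $\kappa=\frac{d-1}{2\nu+d-1}$.*

*(a) Let $1\le\lambda\le cn$ and $T\ge Cn$. There is a two-batch selection rule, ending at a deterministic time $t\le T$, with the following property. For every $f^*$ with $\lambda\|f^*\|_{\mathcal H}^2\le ch^{-d}(T/n)^\kappa$, with probability at least $0.9$,*
$$\mathscr E_t\ge \frac{c}{nh^d}\Big(\frac Tn\Big)^{\kappa}.$$

*(b) Let $\lambda=1$. For every selection rule, with probability at least $1-\delta-o(1)$ as $n\to\infty$, for all $t\ge n$,*
$$\mathscr E_t\le \frac{C\log t}{nh^d}\Big(\frac tn\Big)^{\frac d{2\nu+d}}+C\,\frac{\|f^*\|_{\mathcal H}^2+\log(1/\delta)}n .$$

The factor $1/(nh^d)$ is the usual variance term of the initial fit. Every fixed $f^*\in\mathcal H$ meets the condition in (a) for large $T$, so its excess risk can be made arbitrarily large. Part (b) follows from standard tools. We include it to show that the exponent in (a) falls short of the upper bound only by the replacement of $d$ with $d-1$.

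The line behaves differently.

**Theorem 4 (Logarithmic Loss on the Line).** *Let $d=1$ and $\nu\in\{3/2,5/2,\dots\}$.*

*(a) For every selection rule, with probability at least $1-\delta$, for all $t\ge n$ and $x\in[0,1]$,*
$$|\hat f_t(x)-f^*(x)|\le\sigma_t(x)\Big(\|f^*\|_{\mathcal H}+C\sqrt{\log(t/\delta)}\Big).\tag{3}$$
*Moreover, $\sup_{t\ge n,\,x}\sigma_t^2(x)\le Cn^{-2\nu/(2\nu+1)}$ with probability tending to one.*

*(b) For $f^*=0$ and $T\ge Cn$, some rule ending at a deterministic time $t\le T$ gives $\mathscr E_t\ge cn^{-2\nu/(2\nu+1)}\log(T/n)$ with probability at least $0.9$.*

By (3), confidence bands on the line need no information gain factor. In contrast, Theorem 3(a) with $n$ fixed and $f^*=0$ shows that uniform bands in higher dimensions must be inflated by at least a constant times $T^{\kappa/2}$.

Solving these bounds for the horizon gives the following.

**Corollary 5 (Stopping Rules).**

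1. *For least squares over $\mathcal F_\alpha$, every horizon is safe if and only if $\alpha\le1$.*
2. *In the setting of Theorem 4, $T_n$ is safe if and only if $\log T_n=o(n^{2\nu/(2\nu+1)})$.*
3. *In the setting of Theorem 3 with $\lambda=1$, the horizon $n^a$ is safe if $a<1+\frac{2\nu}d$. It is unsafe if $a\ge1+\frac{2\nu}d+\frac{4\nu^2}{d(d-1)(2\nu+d)}$.*

## 6 Example: Stopping Rules for Bayesian Optimization

Suppose an engineer initializes a Matérn-$5/2$ surrogate with $n$ random experiments and then runs an acquisition rule. Afterwards, she wants to reuse the surrogate over the whole design space. Corollary 5 gives these asymptotic budgets for the total number $T$ of experiments.

| $d$ | Safe for every rule | Unsafe for some rule |
|---|---|---|
| 1 | $\log T=o(n^{5/6})$ | $\log T\ge cn^{5/6}$ |
| 2 | $T\le n^{3.5-\epsilon}$ | $T\ge n^{5.29}$ |
| 5 | $T\le n^{2-\epsilon}$ | $T\ge n^{2.125}$ |
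| 10 | $T\le n^{1.5-\epsilon}$ | $T\ge n^{1.52}$ |

In ten dimensions, then, no analysis that covers all acquisition rules can extend the budget much beyond $n^{3/2}$. If she knows bounds on the target and its Lipschitz constant, she has an alternative. She can refit the same data by Lipschitz least squares, which has a slower rate but is consistent however long the acquisition ran.

## 7 Discussion and Outlook

With correct labels, the need for a stopping rule depends on the hypothesis class in a way that its size does not predict. Large errors of a Lipschitz fit can be cut off without disturbing the fit elsewhere. A smoother class forbids this operation, so noise fitted at a fine scale can force errors at a coarse one.

Several questions remain open. The exponents in Theorem 3 do not coincide. We do not treat Matérn kernels with $d=2$ and $\nu\le1/2$, or with $d=1$ and $\nu\notin\{3/2,5/2,\dots\}$. Our lower bounds concern worst-case selection, and they do not show that a particular acquisition function, such as expected improvement, fails. Finally, all our upper bounds assume a correctly specified model.

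## Appendix A. Proofs

Write $\Delta=\hat f_t-f^*$. The symbol $\|\cdot\|_2$ denotes the $L_2(P)$ norm, and $|\cdot|$ denotes the Euclidean norm of a vector.

### A.1 Standard Tools

Fix a bounded function $g$, a set $B$ and numbers $\theta,u>0$. By Ville's inequality, each of the following holds for all $t$ with probability at least $1-e^{-u}$:
$$\sum_{i\le t}\xi_ig(x_i)\le\frac\theta2\sum_{i\le t}g(x_i)^2+\frac u\theta,\qquad \sum_{i\le t}|\xi_i|1_B(x_i)\le2\sum_{i\le t}1_B(x_i)+u.\tag{4}$$
The second inequality uses $\mathbb Ee^{|\xi|}\le e^2$.

Let $\varphi_i$ be bounded predictable vectors in a separable Hilbert space. Put $S_t=\sum_{i\le t}\varphi_i\otimes\varphi_i$ and $\Gamma_t=\log\det(I+S_t)$. The self-normalized inequality (Abbasi-Yadkori, 2012, Chapter 3) states that, with probability at least $1-\delta$, for all $t$ and $g$,
$$\Big(\sum_{i\le t}\xi_i\langle\varphi_i,g\rangle\Big)^2\le\langle g,(I+S_t)g\rangle\,\big(\Gamma_t+2\log(1/\delta)\big).\tag{5}$$

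Suppose a positive operator $S$ has trace at most $b$ when compressed to a closed subspace of codimension $q$. By Ky Fan's principle, its eigenvalues beyond the $q$ largest sum to at most $b$. Hence
$$\log\det(I+S)\le q\log(1+\|S\|)+b,\qquad\operatorname{tr}S(I+S)^{-1}\le q+b.\tag{6}$$

For $M\ge1$, the space $\mathcal H$ has a closed subspace of codimension at most $CM^d$ on which
$$\sup\nolimits_{[0,1]^d}|f|\le CM^{-\nu}\|f\|_{\mathcal H}.\tag{7}$$
To obtain it, multiply by a smooth cutoff equal to one on the cube, periodize, and require the Fourier coefficients of frequency at most $M$ to vanish. Then apply Cauchy–Schwarz.

For Matérn regression, put $V_t(f,g)=\lambda\langle f,g\rangle_{\mathcal H}+\sum_{i\le t}f(x_i)g(x_i)$ and $V_t(f)=V_t(f,f)$. The normal equations are
$$V_t(\Delta,g)=\sum_{i\le t}\xi_ig(x_i)-\lambda\langle f^*,g\rangle_{\mathcal H}\qquad(g\in\mathcal H).\tag{8}$$
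Up to an additive constant, the penalty plus the loss on the initial sample equals $V_n(f-\hat f_n)$. By (8), (6) and (7) with $M=1/h$, the quantity $D=V_n(f^*-\hat f_n)$ satisfies
$$\mathbb ED\le\lambda\|f^*\|_{\mathcal H}^2+Ch^{-d}.\tag{9}$$

### A.2 Proof of Theorem 1

We must bound the number of large errors and the excess risk, uniformly in $t$. The proof has four parts.

**(A) A basic inequality for each level.** Let $\psi$ be nondecreasing and Lipschitz with $\psi(0)=0$. By Condition 1, $\hat f_t-\epsilon\psi(\Delta)\in\mathcal F$ for small $\epsilon>0$. Differentiating the sum of squares at $\epsilon=0$ gives
$$\sum_{i\le t}\Delta(x_i)\psi(\Delta(x_i))\le\sum_{i\le t}\xi_i\psi(\Delta(x_i)).\tag{10}$$

Fix $\tau=2^{-l}$ with $l\ge0$. For $k\ge0$, put
$$a_k=\tau(1+2^{-k}),\qquad w_k=\tau2^{-k-2},\qquad n_k=\#\{i\le t:\Delta(x_i)>a_k\}.$$
Let $\psi_k$ be zero below $a_k-w_k$, one above $a_k$, and linear in between. For $\psi=\psi_k$, the left side of (10) is at least $\tau n_k$. Note that $a_k-2w_k=a_{k+1}$.

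**(B) Chaining within the next level.** Put $\gamma=2^{-p-1}$, and let $J$ be the least integer with $2^{-J}\le\gamma\tau/4$. Put $b_j=2^{j(p/2-1)}$ and $S=\sum_{j=0}^Jb_j$, so that $\tau^{-p}S^2\le C\Psi(\tau)$. We claim that, with probability at least $1-e^{-u}$, for all $t$ and all $\Delta\in\mathcal F-f^*$,
$$\sum_{i\le t}\xi_i\psi_k(\Delta(x_i))\le\gamma\tau n_{k+1}+\frac C\tau\big(w_k^{-p}S^2+u\big).\tag{11}$$

Let $\Delta_j$ approximate $\Delta$ uniformly within $w_k2^{-j}$, chosen from a fixed minimal net. Set $g_0=\psi_k(\Delta_0)$ and $g_j=\psi_k(\Delta_j)-\psi_k(\Delta_{j-1})$. Then $|g_j|\le3\cdot2^{-j}$, and $g_j$ vanishes outside $\{\Delta>a_{k+1}\}$. There are at most $\exp(2C_{\mathcal F}(2^j/w_k)^p)$ possible functions $g_j$. Apply the first inequality of (4) to each, with
$$u_j=2C_{\mathcal F}(2^j/w_k)^p+u+j+1,\qquad\theta_j=\frac{\gamma\tau4^j}{30}\Big(2^{-j}+\frac{b_j}S\Big).$$
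Summed over $j\le J$, the quadratic terms are at most $\gamma\tau n_{k+1}/2$. Since $2^{jp}4^{-j}=b_j^2$, we also have $\sum_ju_j/\theta_j\le C\tau^{-1}(w_k^{-p}S^2+u)$.

The remainder satisfies $|\psi_k(\Delta)-\psi_k(\Delta_J)|\le2^{-J}1_B$, where
$$B=\{\Delta_J>a_k-w_k-w_k2^{-J}\}\subset\{\Delta>a_{k+1}\}.$$
Apply the second inequality of (4), with $u_J$, to each possible $B$. The remainder then contributes at most
$$2^{-J}(2n_{k+1}+u_J)\le\gamma\tau n_{k+1}/2+C\tau^{-1}(w_k^{-p}S^2+u).$$
The failure probabilities sum to less than $e^{-u}$, which proves (11).

**(C) Iteration.** Take $u=\log(1/\delta)+k+l+4$ and a union bound over $k$ and $l$. By (10) and (11),
$$n_k\le\gamma n_{k+1}+C\tau^{-2}\big(2^{kp}\Psi(\tau)+\log(1/\delta)\big).$$
Iterate this inequality. Since $\gamma2^p=1/2$ and $\gamma^kn_k\le\gamma^kt\to0$, we obtain
$$n_0\le C\tau^{-2}(\Psi(\tau)+\log(1/\delta)).$$
Negative errors are handled with $v\mapsto-\psi_k(-v)$. The total failure probability is below $\delta/2$. Rounding $\tau$ to a power of two gives (1).

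**(D) Passing to the population.** For a fixed set $B$, let $m_B$ count the initial inputs in $B$. Since $\mathbb Ee^{-m_B}\le e^{-nP(B)/2}$, we have $nP(B)\le2(m_B+u)$ with probability at least $1-e^{-u}$.

Apply this to $B=\{|\Delta'|>5\tau/2\}$ for every $\Delta'$ in a $\tau/2$-net and every dyadic $\tau$. If $\Delta'$ approximates $\Delta$, then
$$\{|\Delta|>3\tau\}\subset B\subset\{|\Delta|>2\tau\}.$$
Together with (1), and outside a further event of probability $\delta/2$, this gives
$$\tau^2P(|\Delta|>3\tau)\le C(\Psi(\tau)+\log(1/\delta))/n.$$
Choose a dyadic $\tau_0\asymp\epsilon_n$. Summing over dyadic $\tau\in[\tau_0,1]$ yields
$$\mathscr E_t\le9\tau_0^2+C\big(\Psi(\tau_0)+\log n\,\log(1/\delta)\big)/n,$$
which implies (2). ∎

### A.3 Proof of Theorem 2

We must force an excess risk of constant order when $f^*=0$. We first describe a one-dimensional design that is also used for Theorem 4.

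A *cascade* has a slope $b$, a starting point $z_1$, and $L$ stages of sizes $N_j=10^{4(j-1)}N_1$. Stage $j$ takes $N_j$ labels at $z_j$. With $\zeta_j$ equal to $\sqrt{N_j}$ times their mean, it sets
$$z_{j+1}=z_j-\frac{\operatorname{sign}\zeta_j}{b\sqrt{N_j}}.$$
The cascade stays in its *range*, the interval of radius $2/(b\sqrt{N_1})$ about $z_1$. Put $v_j(f)=\sqrt{N_j}f(z_j)$.

Run $J$ cascades and collect these quantities in vectors $\zeta,v(f)\in\mathbb R^K$, where $K=JL$. Then $\zeta$ is standard Gaussian. Up to an additive constant, the loss on the added points is $|\zeta-v(f)|^2$.

**Lemma 6 (Cascades Create Slopes).** *Let $g(x)=b(x-z_{L+1})$ on the range of each cascade. With probability tending to one as $L\to\infty$, uniformly in the other parameters, $|\zeta-v(g)|^2\le K/2$ and the following holds. If $f\in C^1$ and $|\zeta-v(f)|^2\le|\zeta-v(g)|^2+K/3$, then*
$$\sum_{i=1}^J\ell_i^2\ge Jb^2/500,$$
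*where $\ell_i$ is the maximum of $|f'|$ on the $i$th range.*

*Proof.* We have $|v_j(g)-\operatorname{sign}\zeta_j|\le1/99$ and $\mathbb E(|\zeta_j|-1)^2<0.405$. Thus $|\zeta-v(g)|\le0.65\sqrt K$ with high probability, and the hypothesis gives $|\zeta-v(f)|\le0.9\sqrt K$.

Within cascade $i$, we have $|v_j(f)-\sqrt{N_j}f(z_{L+1})|\le2\ell_i/b$. So $v(f)$ lies within $(2/b)(L\sum_i\ell_i^2)^{1/2}$ of a fixed $J$-dimensional subspace. With high probability, $\zeta$ is at distance at least $0.99\sqrt K$ from that subspace. The triangle inequality finishes the proof. ∎

For $\alpha>1$, the ball $\mathcal F_\alpha$ is compact in $C^1$. Hence its members with $\|\nabla f\|_\infty\ge0.04$ satisfy $\|f\|_2\ge c$, and it suffices to force such a gradient. With probability tending to one, every member of $\mathcal F_\alpha$ has loss between $0$ and $6n$ on the initial sample.

**(A) Dimension one.** Run one cascade with $z_1=1/2$, $b=1$, $N_1=100$ and $L=18n$. This uses at most $e^{Cn}$ points. Since $g(x)=x-z_{L+1}$ belongs to $\mathcal F_\alpha$, every least squares fit meets the hypothesis of Lemma 6. Its slope is therefore at least $500^{-1/2}>0.04$ somewhere.

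**(B) Higher dimensions.** Let $z_1,\dots,z_K$ form a grid of spacing $r$ in $[1/4,3/4]^{d-1}\times\{1/2\}$, with $48n\le K\le Cn$. Put $N=\lceil Ar^{-2\alpha}\rceil$ for a large constant $A$.

Take $N$ labels at each $z_k$. Let $\zeta_k$ be $\sqrt N$ times their mean, and let $q_k=\operatorname{sign}\zeta_k$. Then take $N$ labels at $z_k'=z_k-2q_kN^{-1/2}\mathbf e_d$, with standardized mean $\zeta_k'$. The total sample size is at most $Cn^{1+2\alpha/(d-1)}$. Up to an additive constant, twice the loss on the added points is
$$|\zeta+\zeta'-v^+(f)|^2+|\zeta-\zeta'-v^-(f)|^2,\qquad v_k^\pm(f)=\sqrt N\,(f(z_k)\pm f(z_k')).\tag{12}$$

Fix a smooth function $0\le\chi\le1$ that equals one on the ball of radius $1/4$ and is supported in the open ball of radius $1/2$. Put $\chi_k(x)=\chi((x-z_k)/r)$. Writing $x^{(d)}$ for the last coordinate, set
$$g(x)=\tfrac12\big(x^{(d)}-\tfrac12\big)+N^{-1/2}\sum_kc_k\chi_k(x),$$
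where $2c_k-q_k$ is $\zeta_k+\zeta_k'$ clipped to $[-B,B]$. For $A$ large relative to $B$, we have $g\in\mathcal F_\alpha$, $v^+(g)=2c-q$ and $v^-(g)=q$.

Now $\mathbb E(\zeta_k-\zeta_k'-q_k)^2=3-2\sqrt{2/\pi}<1.41$. For large $B$, therefore, (12) is at most $1.44K$ at $g$ with high probability. Every least squares fit then satisfies
$$|\zeta-\zeta'-v^-(\hat f_t)|^2\le1.44K+12n\le1.69K.$$
With high probability $|\zeta-\zeta'|\ge1.4\sqrt K$, so some $|v_k^-(\hat f_t)|$ is at least $0.1$. By the mean value theorem, $\|\nabla\hat f_t\|_\infty\ge0.05$. ∎

### A.4 Proof of Theorem 3

For the lower bound, we will show that $K$ sites force $n\|\Delta\|_2^2\ge cK$. Given $r\le h$, the sites are
$$\{z_1,\dots,z_K\}=[1/4,3/4]^d\cap(r\mathbb Z^{d-1}\times h\mathbb Z),\qquad K\asymp h^{-1}r^{-(d-1)}.$$

**Lemma 7 (Sampling Inequalities).** *For $f\in\mathcal H$ and $w\le1$, put $[f]_w=\|f\|_{L_2(\mathbb R^d)}+w^s\|f\|_{\mathcal H}$.*

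*(i) If each cube of a grid of side $w$ contains at most $M$ of the points $x_i$, then $\sum_if(x_i)^2\le CMw^{-d}[f]_w^2$.*

*(ii) If $s>3/2$, $|z_k'-z_k|\le\eta\le r/4$ and $\beta=\min(1,\nu)/2$, then*
$$\Big(\sum_k|f(z_k)-f(z_k')|^2\Big)^{1/2}\le C\eta\, r^{-(d-1)/2}h^{-3/2}[f]_h+Cr^\nu(\eta/r)^\beta\|f\|_{\mathcal H}.$$

*Proof.* If $u$ has spectrum in $\{|\omega|\le1/v\}$, then
$$\sum_Q\sup_Qu^2\le Cv^{-d}\|u\|^2_{L_2(\mathbb R^d)},$$
where $Q$ runs over a grid of side $v$. This follows by writing $u$ as its own convolution with a rescaled Schwartz function and applying Cauchy–Schwarz.

Put $w_j=w2^{-j}$. Split $f=\sum_{j\ge0}f_j$ into frequencies $|\omega|\le1/w_0$ and $1/w_{j-1}<|\omega|\le1/w_j$. For $j\ge1$, we have $\|f_j\|_{L_2}\le Cw_j^s\|f\|_{\mathcal H}$. Summing the resulting $\ell_2$ bounds over $j$ gives (i), because $s>d/2$.

For (ii), take $w=h$. If $w_j\ge r$, a cube of side $w_j$ meets at most $C(w_j/r)^{d-1}$ of the segments $[z_k,z_k']$. The mean value theorem and the inequality above, applied to $\nabla f_j$, bound the contribution of $f_j$ by
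$$C\eta\, r^{-(d-1)/2}w_j^{-3/2}\|f_j\|_{L_2}.$$
These terms sum geometrically because $s>3/2$.

If $w_j<r$, each cube meets boundedly many segments. The contribution is then at most $C\min(1,\eta/w_j)w_j^\nu\|f\|_{\mathcal H}$. Bound the minimum by $(\eta/w_j)^\beta$ and sum. ∎

**The selection rule.** We choose constants in this order: $A$ large, $\theta$ small, $\theta'$ small, and finally the constants in the theorem. In Parts (A) to (D), $c$ and $C$ do not depend on $A,\theta,\theta'$. For a large constant $C_1$, define $r,N,\eta$ by
$$(h/r)^{2s-1}=\frac{T}{C_1An},\qquad N=\lceil A\lambda r^{-2\nu}\rceil,\qquad N\eta^2=\theta^2nh^3r^{d-1}.$$
Since $\lambda=nh^{2s}$, we have $t:=n+2NK\le T$ and $(\eta/r)^2\le\theta^2(r/h)^{2s-3}\le\theta^2$. For fixed $A$, we also have $K\asymp h^{-d}(T/n)^\kappa$.

The first batch takes $N$ labels at each $z_k$. After refitting, let $\rho_k$ be $\sqrt N$ times the mean residual at $z_k$, and let $q_k$ be $A\rho_k$ clipped to $[-1,1]$. The second batch takes $N$ labels at each point
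$$z_k'=z_k-q_k\eta\,\mathbf e_d.$$
Let $\zeta,\zeta'\in\mathbb R^K$ be the standardized noise means of the two batches. They are independent standard Gaussian vectors.

The hypotheses let us make $h$ and $r/h$ as small as needed. By (9) and Markov's inequality, $D/K$ is as small as needed with probability $0.99$. By Chernoff's bound, the following also hold with probability $0.99$:

- Each ball of radius $r/2$ about a site contains at most $6\lambda r^{-2\nu}$ initial inputs. (The mean is at most $nr^d\le\lambda r^{-2\nu}$.)
- Each grid cube of side $\theta'h$ contains at most $2n(\theta'h)^d$ initial inputs.

We condition on an initial sample with these three properties. Take the bumps $\chi_k$ from Section A.3. Disjointness of their supports and interpolation between integer Sobolev orders give $\|\sum_kc_k\chi_k\|_{\mathcal H}^2\le Cr^{-2\nu}|c|^2$. Hence
$$V_n\Big(N^{-1/2}\sum_kc_k\chi_k\Big)\le C|c|^2/A.\tag{13}$$

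**(A) The shifts correlate with the noise.** Let $\mathbf K$ be the Gram matrix of the evaluations at the sites in the Hilbert space $(\mathcal H,V_n)$. Put $R=(I+N\mathbf K)^{-1}$ and $b_k=\sqrt N(f^*-\hat f_n)(z_k)$. The ridge regression formulas give $\rho=R(\zeta+b)$ and
$$c^\top Rc=\min_g\Big\{V_n(g)+\sum_k\big(c_k-\sqrt Ng(z_k)\big)^2\Big\}.$$
By (13), $\|R\|\le C/A$. Taking $g=f^*-\hat f_n$ gives $b^\top Rb\le D$. Hence $|ARb|^2\le CAD\le K/2$.

Fix an integer $m>\nu$. Let $c$ hold the coefficients of an $m$th forward or backward difference along $\mathbf e_1$, starting at $z_k$ and using only sites. Then $|c_k|=1$ and
$$c^\top\mathbf Kc\le\frac C\lambda\int\min(1,r|\omega|)^{2m}(1+|\omega|^2)^{-s}\,d\omega\le\frac{Cr^{2\nu}}\lambda .$$
Thus $c^\top R^{-1}c\le CA$, and Cauchy–Schwarz gives $R_{kk}\ge1/(CA)$.

Each $A\rho_k$ is therefore Gaussian with variance between two positive constants. At least half of them have mean in $[-1,1]$. Gaussian integration by parts yields
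$$\mathbb E\sum_kq_k\zeta_k=\sum_kAR_{kk}\Pr(|A\rho_k|<1)\ge5c_0K,$$
with $c_0>0$ independent of $A$. By the Gaussian Poincaré inequality and $\|AR\|\le C$, the variance of this sum is at most $CK$. The sum $\sum_kq_k\zeta_k'$ has mean zero and variance at most $K$. Since $K$ is large, with probability $0.99$,
$$\sum_kq_k(\zeta_k-\zeta_k')\ge4c_0K,\qquad|\zeta|^2+|\zeta'|^2\le3K.\tag{14}$$
The rest of the argument is deterministic. We may assume $n\|\Delta\|_2^2\le K$, since otherwise we are done.

**(B) The fit absorbs the level of each pair.** Put $u=\hat f_t-\hat f_n$, and define the final residuals
$$a_k=\zeta_k-\sqrt N\Delta(z_k),\qquad a_k'=\zeta_k'-\sqrt N\Delta(z_k').$$
Comparing the objective at $\hat f_t$ and $f^*$ gives $V_n(u)\le D+3K\le4K$. Hence $\lambda\|\Delta\|_{\mathcal H}^2\le V_n(\Delta)\le10K$. The first-order condition is
$$V_n(u,g)=\sqrt N\sum_k\big(a_kg(z_k)+a_k'g(z_k')\big)\qquad(g\in\mathcal H).\tag{15}$$
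Take $g=N^{-1/2}\sum_kq_k\chi_k$ and use (13). For $A$ large,
$$\Big|\sum_kq_k(a_k+a_k')\Big|\le CK/\sqrt A\le c_0K.\tag{16}$$

**(C) The fit cannot absorb the differences.** Let $\chi^\circ$ be a smooth cutoff supported in the unit cube and equal to one on $[1/6,5/6]^d$. Then
$$[\chi^\circ\Delta]_h\le C\sqrt{K/n},\qquad\|\chi^\circ\Delta\|_{\mathcal H}\le C\sqrt{K/\lambda}.$$
For $\theta$ small, Lemma 7(ii) gives
$$\Big(N\sum_k|\Delta(z_k)-\Delta(z_k')|^2\Big)^{1/2}\le C\big(\theta+\sqrt A\,\theta^\beta\big)\sqrt K\le c_0\sqrt K.$$
With (14), this shows $\sum_kq_k(a_k-a_k')\ge3c_0K$. Combining it with (16),
$$-\sum_kq_ka_k'\ge c_0K.\tag{17}$$

**(D) The remaining residuals displace the fit.** Let $\operatorname{saw}$ be a smooth 1-periodic function with $\operatorname{saw}(v)=v$ for $|v|\le1/4$. Let $\chi^\bullet$ be a smooth cutoff supported in $[1/6,5/6]^d$ and equal to one on $[1/5,4/5]^d$. Put
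$$g(x)=h\operatorname{saw}(x^{(d)}/h)\,\chi^\bullet(x).$$
Then $g(z_k)=0$ and $g(z_k')=-q_k\eta$. By (15) and (17),
$$V_n(u,g)\ge c_0\sqrt N\eta K\ge c\,\theta h\sqrt{nK}.\tag{18}$$

We now bound the left side from above, using $\|g\|_\infty\le Ch$ and $\|g\|_{H^v}\le Ch^{1-v}$ for $0\le v\le2s$. Write
$$V_n(u,g)=V_n(f^*-\hat f_n,g)+\sum_{i\le n}\Delta(x_i)g(x_i)+\lambda\langle\Delta,g\rangle_{\mathcal H}.$$
Since $V_n(g)\le Cnh^2$, the first term is at most $Ch\sqrt{nD}$.

By Lemma 7(i), applied to $\chi^\circ\Delta$ with $w=\theta'h$, the second term is at most
$$Ch\sqrt n\,\big(\sqrt n\|\Delta\|_2+\theta'^s\sqrt K\big).$$

For the third term, recall that the commutator of $(1-\nabla^2)^s$ with multiplication by $\chi^\circ$ has order $2s-1$ (Folland, 1995, Chapter 6). Since $\chi^\circ g=g$,
$$\begin{aligned}\lambda|\langle\Delta,g\rangle_{\mathcal H}|&\le\lambda\|\chi^\circ\Delta\|_{L_2}\|g\|_{H^{2s}}+C\lambda\|\Delta\|_{\mathcal H}\|g\|_{H^{s-1}}\\&\le Ch\sqrt n\,\big(\sqrt n\|\Delta\|_2+h\sqrt K\big).\end{aligned}$$
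Comparing with (18) gives
$$c\,\theta\sqrt K\le C\big(\sqrt n\|\Delta\|_2+(\theta'^s+h)\sqrt K+\sqrt D\big).$$
For $\theta'$, $h$ and $D/K$ small enough, $n\|\Delta\|_2^2$ is at least a constant times $K$. This proves (a).

**(E) The upper bound.** Let $\lambda=1$. By (6) and (7) with $M=t^{1/(2s)}$, we have $\Gamma_t\le Ct^{d/(2s)}\log t$. Equations (5) and (8) give
$$V_n(\Delta)\le V_t(\Delta)\le2\|f^*\|_{\mathcal H}^2+2\Gamma_t+4\log(1/\delta).$$
It remains to show that, with probability tending to one, $n\|f\|_2^2\le CV_n(f)$ for all $f\in\mathcal H$.

By (7), there is an orthogonal splitting $\mathcal H=\mathcal H_1\oplus\mathcal H_2$ with $\dim\mathcal H_1\le n^C$ and $n\sup_{[0,1]^d}f^2\le\|f\|_{\mathcal H}^2$ on $\mathcal H_2$. By the triangle inequality, it suffices to treat $\mathcal H_1$.

The independent quadratic forms $f(x_i)^2+\|f\|_{\mathcal H}^2/n$ have means summing to $\bar V(f)=n\|f\|_2^2+\|f\|_{\mathcal H}^2$. Each is at most $Ch^{2\nu}\bar V(f)$, by the Gagliardo–Nirenberg inequality $\sup_{[0,1]^d}|f|\le C\|f\|_2^{\nu/s}\|f\|_{\mathcal H}^{d/(2s)}$.

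The matrix Chernoff bound (Tropp, 2012) concerns independent positive semidefinite $q\times q$ matrices of norm at most $\varrho$ whose means sum to $I$. It states that their sum dominates $I/2$ except with probability $qe^{-1/(8\varrho)}$. Hence $V_n\ge\bar V/2$ on $\mathcal H_1$, except with probability $n^C\exp(-ch^{-2\nu})\to0$. ∎

### A.5 Proof of Theorem 4

We prove the band (3) in Parts (A) to (C) and the lower bound in Part (D). Here $s=m\ge2$ is an integer, so the norm of $\mathcal H$ is local. Fix $t$ and put $\mu=\sum_{i\le t}\delta_{x_i}$. For an interval $I$, define
$$E_I(f,g)=\sum_{j=0}^m\binom mj\int_If^{(j)}g^{(j)}+\int_Ifg\,d\mu,$$
$$Q(I)=|I|\min_{1\le\#Z\le m-1}\int_I\operatorname{dist}(x,Z)^{2m-2}\,d\mu(x).$$
Write $E_I(g)=E_I(g,g)$, and note that $E_{\mathbb R}=V_t$.

**(A) A Poincaré inequality.** We claim that, if $Q(I)>0$,
$$\sup_Ig^2\le C|I|^{2m-1}\big(1+Q(I)^{-1}\big)E_I(g).\tag{19}$$
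Let $M=\sup_I|g|$ and $a=M/(2m|I|^{m-1})$. Suppose some admissible $Z$ satisfies $|g|\ge a\operatorname{dist}(\cdot,Z)^{m-1}$ at all inputs in $I$. Then $\int_Ig^2d\mu\ge a^2Q(I)/|I|$, which gives (19).

Otherwise, let $z_1$ minimize $|g|$ among the inputs in $I$. For $k<m$, let $z_{k+1}$ minimize $|g|$ among those inputs satisfying
$$|g|<a\operatorname{dist}(\cdot,\{z_1,\dots,z_k\})^{m-1}.$$
The candidate sets are nonempty and decreasing, so $|g(z_1)|\le\dots\le|g(z_m)|$. It follows that $|g(z_i)|<a|z_i-z_k|^{m-1}$ for all $i\ne k$, and hence $|g(z_i)|\le a\prod_{k\ne i}|z_i-z_k|$.

The Lagrange interpolant of $g$ at these points is therefore bounded by $M/2$ on $I$. By Rolle's theorem, it differs from $g$ by at most $|I|^{m-1/2}\|g^{(m)}\|_{L_2(I)}$. This again gives (19).

**(B) Each block carries little noise.** Divide $[0,1]$ into $t$ equal half-open cells, with the last one closed. Working from left to right, group the cells into blocks, each as short as possible subject to $Q\ge1$. The final block may have $Q<1$.

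Each block $I$ has a set $Z$ of at most $m$ points in its closure with
$$\int_I\operatorname{dist}(x,Z)^{2m-1}d\mu\le2.$$
Indeed, $I$ without its last cell is empty or has $Q<1$. One additional point in the last cell limits that cell's contribution to $t\cdot t^{-(2m-1)}\le1$.

Equip $H^m(I)$ with the norm given by the first sum in $E_I$. The functions whose derivatives of order below $m$ vanish on $Z$ form a subspace of codimension at most $m^2$. They satisfy
$$g(x)^2\le\operatorname{dist}(x,Z)^{2m-1}\|g^{(m)}\|_{L_2(I)}^2.$$
On all of $H^m(I)$, evaluations have squared norm at most $C/|I|\le Ct$. By (6), the log-determinant for the inputs in $I$ is at most $m^2\log(1+Ct^2)+2$.

For each $t$, there are at most $t^2$ intervals made of cells, and they do not depend on the data. Apply (5) to each of them with failure probability $\delta/t^4$, setting $\varphi_i=0$ when $x_i\notin I$. With probability at least $1-\delta$, for all $t$, all blocks $I$ and all $g$,
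$$\Big|\sum_{i\le t:\,x_i\in I}\xi_ig(x_i)\Big|\le C\sqrt{E_I(g)\log(t/\delta)}.\tag{20}$$

**(C) Influence decays geometrically.** Fix $x$, and define $G\in\mathcal H$ by $V_t(G,g)=g(x)$ for all $g$. Then $V_t(G)=\sigma_t^2(x)$, and (8) gives
$$\Delta(x)=\sum_{i\le t}\xi_iG(x_i)-\langle f^*,G\rangle_{\mathcal H}.\tag{21}$$

Let $I$ be a block to the right of $x$ with $Q(I)\ge1$, and let $I^+$ be the half-line to its right. Choose a smooth $0\le\psi\le1$ that vanishes to the left of $I$, equals one on $I^+$, and has $|\psi^{(j)}|\le C|I|^{-j}$.

By (19) and interpolation, $\|G^{(j)}\|^2_{L_2(I)}\le C|I|^{2m-2j}E_I(G)$ for $j\le m$. Leibniz's rule then gives $E_I(\psi G)\le CE_I(G)$. Since $V_t(G,\psi G)=\psi(x)G(x)=0$,
$$E_{I^+}(G)=-E_I(G,\psi G)\le CE_I(G).$$
So the remaining energy shrinks by the factor $C/(C+1)$ across each such block. The same holds to the left of $x$. Consequently, $\sum_I\sqrt{E_I(G)}\le C\sigma_t(x)$. Combining this with (20) and (21) proves (3).

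For the variance bound, divide $[0,1]$ into $\lceil1/h\rceil$ equal intervals, and divide each of these into $3m$ equal parts. With probability tending to one, every part contains at least $cnh$ initial inputs. Any $m-1$ points are at distance at least $ch$ from some part of each interval. So every interval has $Q\ge cnh^{2m}=c$. By (19),
$$\sigma_t^2(x)=\sup_g\frac{g(x)^2}{V_t(g)}\le Ch^{2m-1}=Cn^{-2\nu/(2\nu+1)}.$$

**(D) The lower bound.** Divide $[0,1]$ into $J=\lfloor1/h\rfloor$ equal intervals. At the center of each, start a cascade with
$$N_1=\lceil nh\rceil,\qquad L=\lfloor c\log(T/n)\rfloor,\qquad b^2=\theta Lh^{2m-3}.$$
Here $\theta$ is a small constant, and $c$ is chosen so that the total sample size is at most $T$. For large $T/n$, each range has radius at most $2h/\sqrt{\theta L}\le1/(4J)$.

On the interval with center $z_1$, put $g(x)=b(x-z_{L+1})\chi(J(x-z_1))$. With $K=JL$,
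$$V_n(g)\le Cb^2h^{2-2m}\le C\theta K.$$
By (9), $D\le\theta K$ with probability $0.99$ when $L$ is large. For small $\theta$, it follows that $V_n(g-\hat f_n)\le K/3$.

Comparing the objective at $\hat f_t$ and $g$ shows that $\hat f_t$ meets the hypothesis of Lemma 6. It also gives $V_n(\hat f_t-\hat f_n)\le K$, so $\|\hat f_t\|_{\mathcal H}^2\le4K$. Split each interval into equal pieces of length $w$, and apply the Sobolev inequality on each piece. With Lemma 6,
$$\frac{\theta Kh^{2m-3}}{500}\le\sum_{i=1}^J\ell_i^2\le C\big(w^{-3}\|\hat f_t\|_2^2+w^{2m-3}K\big).$$
Take $w$ to be a sufficiently small fixed fraction of $1/J$. Then
$$\mathscr E_t\ge cKh^{2m}\ge cn^{-2\nu/(2\nu+1)}\log(T/n),$$
which proves (b). ∎
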